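# Optimal Rates for Conditional Mode Set Estimation from $\mathcal C_{p,\mathcal F}$-Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax rates, in Hausdorff loss, for estimating the set of local conditional modes at a point from $\mathcal C_{p,\mathcal F}$-mixing data. The density is $\alpha$-Hölder on a $D$-dimensional cube and falls off from each mode at least like the $\beta$-th power of the distance, where $\alpha\le\beta$ or $\beta$ is an even integer. For geometric mixing with exponent $\gamma$, $p<\infty$ and $\alpha<\beta$, the rate is $((\log n)^{1+1/\gamma}/n)^{\alpha/(\beta(2\alpha+D))}$. For $\gamma=1$ this is slower than the rate stated by Yuan and Dette, and every estimator misses their rate on some fixed stationary process. Their rate is optimal for $\alpha=\beta$ and can be improved by a power of $n$ for $\alpha>\beta$. For $p=\infty$, geometric dependence does not affect the rate. For algebraic mixing with respect to bounded functions, we obtain the rate for all $p$ and all orders outside two critical curves. Here the main tool is a maximal inequality that does not depend on the number of functions.

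## 1 Introduction

Conditional modes describe a response whose distribution is skewed or has several branches. For independent data, optimal rates for the mode of a density are known under various assumptions; see Tsybakov (1990), Dasgupta and Kpotufe (2014) and Arias-Castro et al. (2022). Sets of local conditional modes were studied by Chen et al. (2016). For dependent data, the results we know are upper bounds, such as those of Collomb et al. (1986) and Yuan and Spindler (2022).

It is not obvious that dependence should have a price. Under sufficiently fast absolute regularity, the integrated risk of density estimation has the same order as for independent data (Viennet, 1997). The same holds for the uniform error under fast strong mixing, if pairs of observations have bounded joint densities (Hansen, 2008). On the other hand, the bounds of Hang et al. (2018) for $\mathcal C$-mixing dynamic systems contain additional logarithms.

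Yuan and Dette (2022) introduced the scale of $\mathcal C_{p,\mathcal F}$-mixing conditions. For $p=1$ it contains strong mixing and many processes that are not strongly mixing. For $p=\infty$ it is the $\mathcal C$-mixing of Maume-Deschamps (2006) and Hang and Steinwart (2017). They derived exponential inequalities for these two cases. As the application, their Theorem 4.7 states that a plug-in estimator of the local conditional mode set has Hausdorff loss of order

$$\tilde r_n=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{\beta(2\alpha+D)}}\tag{1.1}$$

under exponentially fast $\mathcal C_{1,\mathcal F}$-mixing. Here $\alpha$ measures the smoothness of the density and $\beta$ its flatness at the modes.

This paper determines how far (1.1) can be improved. First, in Section 2, we construct stationary processes with a prescribed marginal density that carry little information about a chosen small region. Second, in Section 3, we prove two concentration inequalities for localized functions. Third, in Section 4, we obtain matching upper and lower bounds for the mode set when $\alpha\le\beta$ or $\beta$ is even. They cover geometric mixing for all $p\in[1,\infty]$, and algebraic mixing with respect to bounded functions outside two critical curves. To our knowledge they are new for strong mixing and absolute regularity as well. Fourth, for $\alpha\le\beta$ we show that, for each estimator, the lower bound holds along a subsequence for one fixed process. Consequently (1.1) is unattainable for $\alpha<\beta$, even as an $\mathcal O_{\mathbb P}$ statement without uniformity. All proofs are in the appendix.

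## 2 $\mathcal C_{p,\mathcal F}$-mixing processes

Throughout, $Z_1,Z_2,\dots$ are identically distributed on $\mathbf Z=[-1,1]^D$. Stationarity is not assumed. We write $E_t$ for conditional expectation given $Z_1,\dots,Z_t$, with $E_t=E$ for $t\le0$. The letters $K$ and $c$ denote positive constants that depend only on the fixed parameters and may change from line to line.

Let $\mathcal F$ be the class of functions with finite norm $\|g\|=\|g\|_\infty+|g|_{SN}$, where $|\cdot|_{SN}$ is a semi-norm. By duality, Definition 2.1 of Yuan and Dette (2022) takes the following form.

**Definition 2.1.** *The process is $\mathcal C_{p,\mathcal F}$-mixing with coefficients $C(k)$ if, for all $t,k\ge1$ and $g\in\mathcal F$,*
$$\|E_tg(Z_{t+k})-Eg(Z_1)\|_p\le C(k)\|g\|.$$

We consider two types of decay.

- *Geometric mixing* means $C(k)=e^{-bk^\gamma}$ with $b,\gamma>0$. We allow any semi-norm with $|g|_{SN}\le K(\|g\|_\infty+|g|_{\rm Lip})$, including the zero, Hölder and Lipschitz semi-norms.
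- *Algebraic mixing* means $C(k)=k^{-\gamma}$ with $\gamma>0$ and $|\cdot|_{SN}=0$. In this case we put
$$s=\max\Big\{1+\frac1{p\gamma},\ \frac1\gamma\Big\}.$$

Our results concern three regimes:

- **(U)** $p=\infty$, and the mixing is geometric, or algebraic with $\gamma>1$.
- **(G)** $p<\infty$, and the mixing is geometric.
- **(A)** The mixing is algebraic with $s>1$, $s\ne2$ and $\gamma\ne1-1/p$.

Only the two critical curves $s=2$ and $\gamma=1-1/p$ are left out.

We now define the processes used in the lower bounds. Chains that linger on rare sets are a familiar source of counterexamples; see Doukhan et al. (1994) and Adamczak (2008). The following version lets us prescribe both the marginal density and the mixing rate.

Write a density as a finite or infinite sum $f=\sum_{l\ge0}f_l$ of non-negative functions with masses $m_l>0$, where $\sum_{l\ge1}m_l\le1/400$. We call $l$ a *class*. For $l\ge1$ choose an integer $q_l\ge1$ and a number $a_l\in[400m_l,1]$, and define $\varepsilon_l$ by
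$$a_l\{1-(1-\varepsilon_l)^{q_l}\}=\frac{m_l}{m_0+\dots+m_l}.\tag{2.1}$$
Put $q_0=a_0=\varepsilon_0=1$. Independently for each class $l$ and time $t\in\mathbb Z$, do the following:

- plant a *seed* with probability $\varepsilon_l$;
- give the seed a *mark* with density $f_l/m_l$;
- toss a coin that shows heads with probability $a_l$.

Class $l$ is *active* at time $i$ if it has a seed in $(i-q_l,i]$ and its coin at time $i$ shows heads. The *holding process* $Z_i$ is the mark of the most recent seed of the highest active class.

**Proposition 2.2.** *The holding process is stationary with marginal density $f$, and $q_l\varepsilon_l\le4m_l/a_l\le1/100$ for $l\ge1$. For every semi-norm it is $\mathcal C_{p,\mathcal F}$-mixing with coefficients*
$$4\sum_{l:\,q_l>k}d_l,\qquad d_l=a_l(4m_l/a_l)^{1/p}.$$
*If all $a_l=1$, its coefficient of absolute regularity at lag $k$ is at most $8\sum_{l:q_l>k}m_l$.*

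## 3 Concentration Inequalities

For bounded $g$ we write $S(g)=\sum_{i=1}^n(g(Z_i)-Eg(Z_i))$.

### 3.1 A Bernstein-type inequality

The first inequality serves in regimes (U) and (G). It uses the martingale decomposition of Gordin (1969) and requires no blocking.

**Theorem 3.1.** *Let $0\le g\le1$, $\mu=Eg(Z_1)$ and $\Theta_t=E_t\sum_{i=t+1}^n(g(Z_i)-\mu)$. For all $\tau\ge1$ and $u>0$,*
$$\mathbb P\big(|S(g)|>20\sqrt{n\mu\tau u}+48\tau u\big)\le2e^{-u}+3n\,\mathbb P\Big(\max_{0\le t\le n}|\Theta_t|>\tau\Big).$$

### 3.2 A maximal inequality under algebraic mixing

Under algebraic mixing a union bound over many locations can lose a power of their number. The next result avoids any loss.

**Theorem 3.2.** *Assume regime (A). Let $g_1,\dots,g_M\ge0$ satisfy $\sum_jg_j\le1$ and $Eg_j(Z_1)\le\pi\le1$. For $0<x\le1$,*
$$\mathbb P\Big(\max_{j\le M}|S(g_j)|>xn\pi\Big)\le\frac Kx\,(n\pi^s)^{-1/\max\{2,s\}},$$
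*where $K$ depends only on $p$ and $\gamma$.*

For $p=1$ and $\gamma>1$ the maximum is thus of order at most $\sqrt{n\pi^{1-1/\gamma}}$. This is the bound that the covariance inequality of Rio (1993) gives for a single function.

## 4 Conditional Mode Set Estimation

Let $Z_i=(X_i,Y_i)$ have density $f$ on $[-1,1]^{D_X}\times\mathbb Y$, where $\mathbb Y=[-1,1]^{D_Y}$, $D_Y\ge1$ and $D=D_X+D_Y$. We estimate at $x_0=0$. The case $D_X=0$ of unconditional modes is included. Let $\mathcal Y$ be the set of local maximizers, strict or not, of $f(0,\cdot)$ on $\mathbb Y$. For a set-valued estimator $\widehat{\mathcal Y}$, let $\triangle_n$ be the Hausdorff distance between $\widehat{\mathcal Y}$ and $\mathcal Y$.

**Assumption 4.1.** *The numbers $\alpha,\beta>0$ satisfy $\alpha\le\beta$, or $\beta$ is an even integer. For constants $L,c_0,\rho>0$ the following conditions hold.*

*(M1) The partial derivatives of $f$ up to order $\lceil\alpha\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.*

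*(M2) For $y^*\in\mathcal Y$ and $y\in\mathbb Y$ with $|y-y^*|\le\rho$, we have $f(0,y^*)-f(0,y)\ge c_0|y-y^*|^\beta$.*

These are uniform versions of conditions (C1) and (C2) of Yuan and Dette (2022). We use joint rather than coordinate-wise smoothness, and impose the condition on the modes at $x_0$ only. By (M2), distinct modes are more than $\rho$ apart, so their number is bounded.

The restriction to even $\beta$ is natural. If $D_Y=1$ and $\alpha>\beta$, Taylor's formula shows that the smallest admissible exponent at an interior mode is an even integer.

Let $\mathcal P$ be the class of processes that satisfy Assumption 4.1 and a fixed mixing condition from (U), (G) or (A). Put $\ell_n=\log n$ if $\alpha<\beta$, and $\ell_n=1$ otherwise. Define

$$\delta_n=\begin{cases}(\ell_n/n)^{1/(2\alpha+D)}&\text{in (U)},\\[2pt] \big(\ell_n(\log n)^{1/\gamma}/n\big)^{1/(2\alpha+D)}&\text{in (G)},\\[2pt] n^{-1/(sD+\alpha\max\{2,s\})}&\text{in (A)},\end{cases}\qquad r_n=\begin{cases}\delta_n^{\alpha/\beta}&\text{if }\alpha\le\beta,\\[2pt] \delta_n^{(\alpha-1)/(\beta-1)}&\text{if }\alpha>\beta.\end{cases}$$

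To define our estimator, let $h=1/\lceil1/\delta_n\rceil$. For each grid point $j\in h\mathbb Z^{D_Y}\cap\mathbb Y$, let $Q_j=\{z\in\mathbf Z:|z-(0,j)|_\infty\le h\}$, and let $T_j$ be the coordinate-wise affine map of $Q_j$ onto $[0,1]^D$. Put $w(u)=\prod_i(u_i(1-u_i))_+$. Let $(e_\nu)$ be an orthonormal basis in $L^2(w)$ of the polynomials of degree less than $\alpha$. We glue local projection estimators by setting

$$\hat P_j(z)=\sum_\nu\frac{e_\nu(T_jz)}{n|Q_j|}\sum_{i=1}^n(we_\nu)(T_jZ_i),\qquad \hat f(y)=\sum_j\hat P_j(0,y)\prod_{i=1}^{D_Y}\Big(1-\frac{|y_i-j_i|}h\Big)_+.$$

Let $U(y)$ be the connected component of $\{y'\in\mathbb Y:\hat f(y')\ge\hat f(y)-1/\log n\}$ that contains $y$, and define
$$\widehat{\mathcal Y}=\Big\{y\in\mathbb Y:\hat f(y)=\max_{U(y)}\hat f\Big\}.\tag{4.1}$$
Removing shallow maxima in this way is standard in clustering; see Chazal et al. (2013) and Dasgupta and Kpotufe (2014).

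**Theorem 4.2.** *The estimator (4.1) satisfies*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal P}\mathbb P(\triangle_n>Tr_n)=0.$$

In the next two theorems, $L$ is sufficiently large and $c_0$ sufficiently small, in terms of $\alpha,\beta$ and $D$.

**Theorem 4.3.** *There is $c>0$ such that, for all large $n$ and every estimator,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P(\triangle_n\ge cr_n)\ge1/3.$$
*The supremum may be restricted to stationary processes with a single mode.*

**Theorem 4.4.** *Let $\alpha\le\beta$. There is $c>0$ such that, for every sequence of estimators, some stationary process in $\mathcal P$, not depending on $n$, satisfies*
$$\limsup_{n\to\infty}\mathbb P(\triangle_n\ge cr_n)\ge1/3.$$
*Its density is bounded away from zero, and $f(x,\cdot)$ has exactly one local mode for every $x$. At $x_0$, the smallest exponent for which (M2) holds is $\beta$. At every other $x$, the analogue of (M2) holds with some finite exponent.*

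**Corollary 4.5.** *For $p=1$, Theorems 4.2–4.4 remain true if the mixing condition is replaced by strong mixing, or by absolute regularity, with coefficients at most $C(k)$.*

We compare these results with (1.1), which concerns regime (G) with $p=\gamma=1$.

- If $\alpha<\beta$, then $r_n/\tilde r_n=(\log n)^{\alpha/(\beta(2\alpha+D))}\to\infty$. By Theorem 4.4, no estimator has loss $\mathcal O_{\mathbb P}(\tilde r_n)$ for every process in $\mathcal P$.
- If $\alpha=\beta$, then $r_n=\tilde r_n$, so (1.1) is optimal.
- If $\alpha>\beta$, then $r_n$ is smaller by a power of $n$. For $\alpha=4$, $\beta=2$ and $D_Y=1$, the exponent improves from $2/(9+D_X)$ to $3/(9+D_X)$. The exponent for $\beta=2$ is the one familiar from independent data (Tsybakov, 1990).

The first case contradicts Theorem 4.7 of Yuan and Dette (2022), where we read $\beta$ as the exponent at $x_0$, as in their Remark 4.3. In Step 1 of their proof, the exponential inequality is applied at a level where its exponent stays bounded, because the block length $p_n\asymp\log n$ appears in the denominator. Theorem 4.4 shows that neither a sharper inequality nor another estimator can remove this factor.

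In regime (A) there are four phases:

| Range of $(p,\gamma)$ | $\delta_n=n^{-1/e}$ with $e=$ |
|---|---|
| $\gamma>1-1/p$ and $\gamma>1/p$ | $2\alpha+D+D/(p\gamma)$ |
| $1-1/p<\gamma<1/p$ | $(\alpha+D)(1+1/(p\gamma))$ |
| $1/2<\gamma<1-1/p$ | $2\alpha+D/\gamma$ |
| $\gamma<1-1/p$ and $\gamma<1/2$ | $(\alpha+D)/\gamma$ |

Increasing $p$ improves the rate as long as $\gamma>1-1/p$, and has no effect afterwards. The factor $\ell_n$, which pays for searching for a narrow peak on a wide plateau, is absent in all four phases. Since $\mathcal P$ shrinks as $\gamma$ grows, the same exponents hold on the critical curves up to a factor $n^{o(1)}$.

## 5 Conclusions and Discussion

Under Assumption 4.1 we found the minimax rate for the local conditional mode set in regimes (U), (G) and (A). Geometric dependence reduces the effective sample size by the factor $(\log n)^{1/\gamma}$ for every finite $p$, and by a constant factor at most for $p=\infty$. The reason is that, for finite $p$, a process may stay for a long time in a region of small probability, and the location of a mode is decided in such a region.

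The holding processes repeat observations, so they do not conflict with results that assume bounded joint densities. Our bandwidth uses $\alpha$, the mixing parameters and whether $\alpha<\beta$. We have not treated adaptation, exact constants, logarithmic factors on the critical curves, or algebraic mixing with respect to Lipschitz functions.

## Appendix A. Proof of Main Results

### Proof of Proposition 2.2

At a given time the classes are active independently, with the probabilities (2.1). These are summable, so there is a highest active class. By telescoping, the probability that no class above $l$ is active is $m_0+\dots+m_l$. Thus $l$ is the highest active class with probability $m_l$, and $Z_i$ has density $f$. Stationarity is clear. From (2.1),
$$q_l\varepsilon_l\le-\log(1-2m_l/a_l)\le4m_l/a_l.$$

Define $Z_i'$, $i\ge1$, by ignoring all seeds planted at times $t\le0$. This process is independent of the $\sigma$-field $\mathcal G$ of all seeds, marks and coins up to time $0$. For $q_l>k$, let $B_l\in\mathcal G$ be the event that class $l$ has a seed in $(k-q_l,0]$. Then $\mathbb P(B_l)\le4m_l/a_l$ and
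$$\mathbb P(Z_k\ne Z_k'\mid\mathcal G)\le\sum_{l:q_l>k}a_l1_{B_l}.$$
Hence $\|E[g(Z_k)\mid\mathcal G]-Eg(Z_k')\|_p\le2\|g\|_\infty\sum_{q_l>k}d_l$. Centering at most doubles this bound, and passing to a smaller $\sigma$-field does not increase it.

Outside $\bigcup_lB_l$ we have $Z_i=Z_i'$ for all $i\ge k$. The coefficient of absolute regularity is therefore at most $2\mathbb P(\bigcup_lB_l)$. ∎

### Proof of Theorem 3.1

We may assume $\mu>0$. Write $\xi_t=g(Z_t)-\mu$ and $S=S(g)$. The variables $\Delta_t=\xi_t+\Theta_t-\Theta_{t-1}$ are martingale differences with sum $S$, since $\Theta_0=\Theta_n=0$. Summing $(\Theta_{t-1}+\Delta_t)^2=(\xi_t+\Theta_t)^2$ gives
$$\sum_t(\Delta_t^2+2\Theta_{t-1}\Delta_t)=\sum_t\xi_t(\xi_t+2\Theta_t).\tag{A.1}$$

Let $\lambda$ have either sign and $|\lambda|=\min\{1/(24\tau),\sqrt{u/(24n\mu\tau)}\}$. Put
$$v_t=\lambda(1-8\lambda\Theta_{t-1})\Delta_t,\qquad\Pi_t=\prod_{i\le t}(1+v_i).$$
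Then $\Pi_t$ is a martingale with mean one.

On $G=\{\max_t|\Theta_t|\le\tau\}$ we have $|v_t|\le2|\lambda\Delta_t|\le1/4$. We use $\log(1+v)\ge v-v^2$, then (A.1), and then $\sum_t|\xi_t|\le2n\mu+|S|$. On $G\cap\{\lambda S\ge0\}$ this gives
$$\log\Pi_n\ge\lambda S-4\lambda^2\sum_t\xi_t(\xi_t+2\Theta_t)\ge\tfrac12|\lambda S|-24\lambda^2n\mu\tau.$$
The right side is at least $u$ if $|S|>20\sqrt{n\mu\tau u}+48\tau u$.

Let $\sigma$ be the first time at which $|\Theta_t|>\tau$ or $\Pi_t\ge e^u$, with $\sigma=n$ if there is none. Then $0<\Pi_{\sigma-1}<e^u$ and $|v_\sigma|\le n$. Hence $\Pi_\sigma\ge-ne^u$ everywhere, and $\Pi_\sigma>0$ on $G$. Optional stopping yields
$$1\ge e^u\,\mathbb P(G,\ \Pi_n\ge e^u)-ne^u\,\mathbb P(G^c).$$
Adding the resulting bounds for the two signs of $\lambda$, and $\mathbb P(G^c)$, proves the theorem. ∎

### Proof of Theorem 3.2

We may assume $n\pi^s\ge1$. Write $g=(g_j)_j$ and $\mu=Eg(Z_1)$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^M$. We telescope conditional expectations over dyadic lags, in the spirit of McLeish (1975) and Peligrad and Utev (2005), and then split each term by its size.

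**Step 1 (decomposition).** For $q\in\{1,2,4,\dots\}$ put $t_q(i)=q\lfloor i/q\rfloor-q$, and put $t_{1/2}(i)=i$. Let
$$A^q=\sum_{i=1}^nE_{t_q(i)}g(Z_i),\qquad e_i^q=E_{t_q(i)}g(Z_i)-\mu.$$
Then $A^{1/2}_j-n\mu_j=S(g_j)$, and $A^q=n\mu$ for $q\ge n$.

We have $|e_i^q|\le2$. Every sum $\sum_j\pm g_j$ is bounded by one. Averaging Definition 2.1 over random signs and applying Khintchine's inequality therefore gives
$$\big\|\,|e_i^q|\,\big\|_p\le Kq^{-\gamma}.\tag{A.2}$$

For $\tau\in\{2,1,\frac12,\dots\}$ let $e_i^{q,\tau}=e_i^q1\{\tau/2<|e_i^q|\le\tau\}$. For $t\in2q\mathbb Z$ let $I_t=\{1\le i\le n:t_{2q}(i)=t\}$. This set has at most $2q$ elements, and $t<t_q(i)\le t+2q$ on it. Thus
$$\Delta_t^{q,\tau}=\sum_{i\in I_t}(e_i^{q,\tau}-E_te_i^{q,\tau}),\qquad t\in2q\mathbb Z,$$
are martingale differences, and $\sum_{\tau,t}\Delta_t^{q,\tau}=A^q-A^{2q}$. We stop each coordinate predictably:
$$J^q_{t,j}=1\Big\{\sum_{t'\le t}\sum_{i\in I_{t'}}E_{t'}g_j(Z_i)\le2n\pi\Big\},\qquad N_j^{q,\tau}=\sum_tJ^q_{t,j}\Delta_{t,j}^{q,\tau}.$$

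Let $R=\sum_{q<n}\sum_\tau\max_j|N_j^{q,\tau}|$. If $A_j^{2q}\le2n\pi$, then all $J^q_{t,j}$ equal one. On $\{R\le n\pi\}$, downward induction on $q$ therefore shows that nothing is stopped and that $\max_j|A_j^q-n\mu_j|\le R$ for all $q$. By Markov's inequality it suffices to prove
$$ER\le Kn\pi(n\pi^s)^{-1/\max\{2,s\}}.\tag{A.3}$$

**Step 2 (one piece).** For $p<\infty$ put $\epsilon=\min\{1,(q^{-\gamma}/\tau)^p\}$. For $p=\infty$, only pieces with $\tau\le Kq^{-\gamma}$ are non-zero; we keep these and put $\epsilon=1$. By (A.2), $\mathbb P(e_i^{q,\tau}\ne0)\le K\epsilon$. Set $u=q\tau$ and $v=\tau\epsilon$.

The triangle inequality gives $E|N^{q,\tau}|\le Knv$. For the predictable variations, the Cauchy–Schwarz inequality gives
$$\sum_jE\langle N_j^{q,\tau}\rangle\le2q\sum_iE|e_i^{q,\tau}|^2\le Knuv.$$
Consequently
$$E\max_j|N_j^{q,\tau}|\le K\min\{nv,\sqrt{nuv}\}.\tag{A.4}$$

Moreover, $E_t(e_{i,j}^{q,\tau})^2\le\tau(E_tg_j(Z_i)+\mu_j)$ for $i\in I_t$. The stopping thus ensures $\langle N_j^{q,\tau}\rangle\le6un\pi$. The increments are bounded by $4u$.

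For a martingale $N$ with increments $\Delta_t$ and $r\ge2$, the Burkholder–Rosenthal inequality (Burkholder, 1973) states that $E|N|^r\le K_rE(\langle N\rangle^{r/2}+\sum_t|\Delta_t|^r)$. Hence
$$\sum_jE|N_j^{q,\tau}|^r\le K(un\pi+u^2)^{r/2-1}\,nuv.$$
If $u\le Kn\pi$, this implies
$$E\max_j|N_j^{q,\tau}|\le K\sqrt{un\pi}\,(v/\pi)^{1/r}.\tag{A.5}$$

**Step 3 (summation).** Since $q\le K(\tau\epsilon^{1/p})^{-1/\gamma}$, the definition of $s$ gives
$$uv^{s-1}\le K\tau^{s-1/\gamma}\epsilon^{s-1-1/(p\gamma)}\le K.$$

The map $(\log q,\log\tau)\mapsto(\log u,\log v)$ is linear on each of the regions $\epsilon=1$ and $\epsilon<1$. Its determinants there are $1$ and $1-p+p\gamma\ne0$. Each dyadic box in the $(u,v)$-plane therefore contains a bounded number of pieces. So we may sum the bounds over dyadic $v$ and dyadic $u\le Kv^{1-s}$.

Let $s<2$ and fix $r>2/(s-1)$. We use (A.4) for $v\le\pi$. For $v>\pi$ we have $u\le K\pi^{1-s}\le Kn\pi$, and we use (A.5). This gives
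$$ER\le K\sum_{v\le\pi}\sqrt{nv^{2-s}}+K\sum_{v>\pi}\sqrt{n\pi v^{1-s}}\,(v/\pi)^{1/r}\le K\sqrt{n\pi^{2-s}}.$$

Let $s>2$. For $v\le n^{-1/s}$ we bound the minimum in (A.4) by $(nv)^{1-1/s}(nuv)^{1/(2s)}$. Then
$$ER\le K\sum_{v\le n^{-1/s}}n^{1-1/(2s)}\sqrt v+K\sum_{v>n^{-1/s}}\sqrt{nv^{2-s}}\le Kn^{1-1/s}.$$
In both cases (A.3) follows. ∎

### Proof of Theorem 4.2

We write $f(y)$ for $f(0,y)$ and put $\mathcal E=\hat f-f$. All bounds are uniform over $\mathcal P$.

**Step 1 (approximation).** Consider the positive and negative parts of the functions $(we_\nu)\circ T_j$, multiplied by a small constant. These functions $g$ are non-negative, sum to at most one, and satisfy $Eg(Z_1)\le Kh^D$ and $|g|_{\rm Lip}\le K/h$. Let $\eta_j$ be the maximum of $|S(g)|/(nh^{\alpha+D})$ over the boundedly many $g$ that belong to $j$.

The polynomial $E\hat P_j$ is the weighted projection of $f$ on $Q_j$. Subtracting a Taylor polynomial of $f$ shows that $|\hat P_j-f|\le Kh^\alpha(1+\eta_j)$ on $Q_j$. If $\alpha>1$, it also shows that $|\nabla(\hat P_j-f)|\le Kh^{\alpha-1}(1+\eta_j)$.

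The weights in $\hat f$ form a partition of unity with Lipschitz constants at most $K/h$. With $\eta(y)=\max\{\eta_j:|j-y|_\infty\le h\}$ we obtain
$$|\mathcal E(y)|\le Kh^\alpha(1+\eta(y)),\qquad|\nabla\mathcal E(y)|\le Kh^{\alpha-1}(1+\eta(y)).\tag{A.6}$$
The second bound holds almost everywhere when $\alpha>1$, in which case $\mathcal E$ is Lipschitz.

**Step 2 (noise).** In regime (G), take $\tau=\lceil(7b^{-1}\log n)^{1/\gamma}\rceil$. Lags below $\tau$ contribute at most $\tau-1$ to $|\Theta_t|$. The other lags contribute at most $Kn^2e^{-b\tau^\gamma}$ in expectation. Hence $\mathbb P(\max_t|\Theta_t|>\tau)\le Kn^{-4}$.

In regime (U) we claim that $|\Theta_t|\le K$ almost surely, so that $\tau$ may be constant. For algebraic mixing this is the summability of $C(k)$. For geometric mixing put $\delta=C(k)^{1/(D+1)}$.

- If $\delta\le h$, then $|E_tg(Z_{t+k})-Eg(Z_1)|\le KC(k)/h\le K\delta^D$.
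- If $\delta>h$, apply Definition 2.1 to $(1-\operatorname{dist}(\cdot,Q_j)/\delta)_+\ge g$. Both $E_tg(Z_{t+k})$ and $Eg(Z_1)$ then lie in $[0,K\delta^D]$.

Since $\sum_kC(k)^{D/(D+1)}<\infty$, the claim follows.

In both regimes $nh^{2\alpha+D}\asymp\tau\ell_n$ and $\tau\log n=o(nh^D)$. Theorem 3.1 gives
$$\mathbb P\big(\eta_j>K\sqrt{u/\ell_n}\big)\le Ke^{-u},\qquad1\le u\le2\log n,\tag{A.7}$$
and there are at most $Kn$ grid points. In regime (A), Theorem 3.2 with $\pi\asymp h^D$ and $x\asymp Th^\alpha$ gives $\mathbb P(\max_j\eta_j>T)\le K/T$ for large $n$.

We draw three conclusions. First, $\|\mathcal E\|_\infty=o_{\mathbb P}(1/\log n)$ in all regimes. Second, $\max_j\eta_j=\mathcal O_{\mathbb P}(1)$ if $\alpha<\beta$. Third, with probability tending to one as $n\to\infty$ and then $T\to\infty$,
$$\eta_j\le T(1+|j-y^*|/h)^{\beta/2}\quad\text{for all }j\text{ and all }y^*\in\mathcal Y.\tag{A.8}$$
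In (U) and (G) this follows by summing (A.7) with $u=\min\{2\log n,\ cT^2(1+|j-y^*|/h)^\beta\}$.

**Step 3 (pairing the modes).** Put $\zeta=1/\log n$. We may assume that $\|\mathcal E\|_\infty<\zeta/2$ and $2\zeta<c_0\rho^\beta$. By (M2), for every $y^*\in\mathcal Y$,
$$\hat f(y')<\hat f(y^*)-\zeta\quad\text{whenever }y'\in\mathbb Y,\ |y'-y^*|=\rho.\tag{A.9}$$

Given $y^*\in\mathcal Y$, let $y$ maximize $\hat f$ on the closed $\rho$-ball around $y^*$ in $\mathbb Y$. By (A.9), $U(y)$ lies in this ball, so $y\in\widehat{\mathcal Y}$.

Conversely, given $y\in\widehat{\mathcal Y}$, let $y^*$ maximize $f$ on the compact set $U(y)$. Then $\hat f(y^*)>\hat f(y)-\zeta$, so $U(y)$ contains a neighbourhood of $y^*$ in $\mathbb Y$. Thus $y^*\in\mathcal Y$. Since $\hat f(y)\ge\hat f(y^*)$, (A.9) shows that $|y-y^*|<\rho$.

Each point of either set is therefore paired with a point of the other, such that $|y-y^*|\le\rho$ and $\hat f(y)\ge\hat f(y^*)$. For such a pair, $d=|y-y^*|$ satisfies
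$$c_0d^\beta\le\mathcal E(y)-\mathcal E(y^*).\tag{A.10}$$

**Step 4 (rates).** If $\alpha<\beta$, then (A.6) and (A.10) give $\triangle_n=\mathcal O_{\mathbb P}(h^{\alpha/\beta})$.

If $\alpha\ge\beta$, then on the event (A.8) they give $(d/h)^\beta\le KT(1+d/h)^{\beta/2}$, so $d\le K_Th$. This settles the case $\alpha=\beta$. If $\alpha>\beta$, the gradient bound in (A.6) now yields $d^\beta\le K_Th^{\alpha-1}d$, that is, $d\le K_Tr_n$. ∎

### Proof of Theorems 4.3 and 4.4

We use the second moment method of Ingster (1993). Placing infinitely many testing problems in one distribution is the usual route to individual lower bounds; see Antos et al. (2000).

**Step 1 (choice of holding times).** For a class of small mass $m_l$, choose the parameters as follows. The last column follows from Proposition 2.2.

| Regime | $a_l$ | $q_l$ | Bound on $\varepsilon_l$ |
|---|---|---|---|
| (U) | $1$ | $1$ | $4m_l$ |
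| (G) | $1$ | $\lfloor c(\log(1/m_l))^{1/\gamma}\rfloor$ | $4m_l/q_l$ |
| (A), $\gamma>1-1/p$ | $1$ | $\lfloor(8d_l)^{-1/\gamma}\rfloor$ | $Km_l^s$ |
| (A), $\gamma<1-1/p$ | $400m_l$ | $\lfloor(8d_l)^{-1/\gamma}\rfloor$ | $Km_l^s$ |

In (U) the observations are independent. In the other rows $8d_l\le C(q_l)$. If the masses decrease so fast that $d_{l+1}\le d_l/2$ and $q_{l+1}\ge q_l$, then $4\sum_{q_l>k}d_l\le C(k)$. So the holding process satisfies the required mixing condition.

**Step 2 (information in one class).** Fix a class and drop its index. Suppose its component is $\lambda1_W+\phi_v$ with $v\in V$, where the $\phi_v$ have disjoint supports in $W$ and equal integrals. Let $\Pi_V$ be the law of its seeds and marks at times in $(1-q,n]$ when $v$ is uniform on $V$. Let $\Pi_0$ be the law with the same seed probability and with marks uniform on $W$.

The expected number of these seeds is at most $n\varepsilon+1/100$. Hence
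$$\|\Pi_V-\Pi_0\|_{TV}\le n\varepsilon+1/100.\tag{A.11}$$

Suppose next that $m\ge\lambda|W|/2>0$, and put $J=\max_v\int\phi_v^2$. The likelihood ratio of one mark is $\Lambda_v=|W|(\lambda+\phi_v)/m$. Under the uniform law,
$$E\Lambda_v\Lambda_{v'}=1+\frac{|W|\int\phi_v\phi_{v'}-(\int\phi_v)^2}{m^2}.$$
This lies in $[0,1]$ for $v\ne v'$, and is at most $1+2J/(\lambda m)$ for $v=v'$. Averaging over the binomial number of seeds gives
$$\chi^2(\Pi_V,\Pi_0)\le\frac1{|V|}\Big[\exp\Big\{\frac{2(n\varepsilon+1)J}{\lambda m}\Big\}-1\Big].\tag{A.12}$$

Below, $h\sim c_1\delta_n$ with a small constant $c_1$, and $J\le Kh^{2\alpha+D}$. We will be in one of three cases.

1. *Regime (U) or (G), with $\alpha<\beta$.* Here $\lambda=2^{-D-1}$, $|V|\asymp h^{\alpha/\beta-1}$ and $m\asymp|V|h^D$. The exponent in (A.12) is at most $Kc_1^{2\alpha+D}\log n+o(1)\le\frac12\log|V|$.
2. *Regime (A), with $s>2$.* Here $|V|=1$ and $m\asymp h^{\alpha+D}$. Then $n\varepsilon\le Kc_1^{s(\alpha+D)}$, and we use (A.11).
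3. *All other situations.* Here $\lambda=2^{-D-1}$, $|V|=1$ and $m\asymp h^D$. The exponent in (A.12) is at most $K(n\varepsilon+1)h^{2\alpha}\le Kc_1^{2\alpha+D}+o(1)$.

In each case, for small $c_1$ and large $n$,
$$\|\Pi_V-\Pi_0\|_{TV}\le1/10.\tag{A.13}$$

**Step 3 (densities for $\alpha\le\beta$).** Let $\psi:[0,\infty)\to[0,1]$ be smooth and non-increasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Consider radii and centres with $h_0=1$, $y_0=0$ and
$$h_k\le h_{k-1}/8,\qquad h_k^\alpha\ge(h_{k-1}/64)^\beta,\qquad|y_k-y_{k-1}|\le h_{k-1}/4.\tag{A.14}$$
The centres converge to a point $y^*$ with $|y^*-y_k|\le2h_k/7$. Fix $B\ge\alpha+1$ with $n\delta_n^B\to0$, and define
$$\psi_k(x,y)=h_k^\alpha\,\psi\Big(\frac{|x|}{h_k}\Big)\psi\Big(\frac{|y-y_k|}{h_k}\Big),\qquad F=\sum_{k\ge0}\psi_k,$$
$$G(y)=\sum_{k\ge0}h_k^B\Big(|y-y_k|^2-\frac{h_k^2}4\Big)_+^{\lceil\alpha\rceil+1},\qquad f=A+\kappa(F-G).$$
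Here $A$ normalizes $f$. The constant $\kappa=\kappa(\alpha,D)$ is so small that $\kappa F$ and $\kappa G$ are at most $2^{-D-3}$. Then $A-\kappa G\ge\frac342^{-D}$.

Each bump $\psi_k$ stands on the flat top of the preceding one. The faint term $G$ prevents the flat parts from being local maxima. We verify three properties.

*Smoothness.* The derivatives of $G$ up to order $\lceil\alpha\rceil$ are bounded. Put $\sigma=\alpha+1-\lceil\alpha\rceil$. If $\sigma<1$, a derivative of $F$ of order $\lceil\alpha\rceil-1$ changes over a distance $t$ by at most $K\sum_k\min\{h_k^\sigma,h_k^{\sigma-1}t\}\le Kt^\sigma$. If $\sigma=1$, the same bound holds because the derivatives of order $\alpha$ of the $\psi_k$ are bounded and have disjoint supports. This gives (M1).

*Uniqueness of the mode.* The convex function $\max\{|y-y_k|,h_k/2\}$ is minimal at $y^*$. Hence each $\psi_k(x,\cdot)$ is non-increasing along rays from $y^*$. The function $G$ is convex and vanishes only at $y^*$, so it increases strictly along these rays. Thus $y^*$ is the only local mode of $f(x,\cdot)$, for every $x$.

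*Growth.* For $y\ne y^*$, let $k$ be minimal with $|y-y_k|\ge h_k$. Then $f(0,y^*)-f(0,y)\ge\kappa h_k^\alpha$. Also $|y-y^*|\le Kh_k^{\alpha/\beta}$: this is trivial for $k=0$, and otherwise follows from $|y-y^*|\le2h_{k-1}$ and (A.14). So (M2) holds on all of $\mathbb Y$. Since $G(y)\ge ch_k^{B+2\lceil\alpha\rceil+2}$, its analogue with a larger exponent holds at every $x$.

**Step 4 (hiding the mode).** Select finitely or infinitely many levels $k_1<k_2<\dots$. At a selected level write $h=h_{k_l}$ and $H=h_{k_l-1}$, and require $H=8h^{\alpha/\beta}$. With $\mathbf e$ the first unit vector, put
$$V_l^\pm=\{\pm(H/8+2jh)\mathbf e:0\le j<M_l\},$$
where $M_l=\lceil H/(16h)\rceil$ in case 1 and $M_l=1$ otherwise.

The parameter is $\theta=(\theta_l)$, with independent coordinates uniform on $V_l^+\cup V_l^-$. We set $y_{k_l}=y_{k_l-1}+\theta_l$, and $y_k=y_{k-1}$ at all other levels. This respects (A.14).

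Let $W_l$ be the union of the $2M_l$ disjoint cells $\{|x|<h,\ |y-y_{k_l-1}-v|<h\}$ with $v\in V_l^+\cup V_l^-$. It depends only on $\theta_1,\dots,\theta_{l-1}$, and $W_{l+1}$ lies in the cell of $\theta_l$. After a last selected level we put $W_{l+1}=\emptyset$ and $k_{l+1}=\infty$.

Take $\lambda=0$ in case 2 and $\lambda=2^{-D-1}$ otherwise. We decompose $f$ into
$$f_l=\lambda1_{W_l\setminus W_{l+1}}+\kappa\sum_{k_l\le k<k_{l+1}}\psi_k\quad(l\ge1),\qquad f_0=A-\kappa G-\lambda1_{W_1}+\kappa\sum_{k<k_1}\psi_k.$$
These functions are non-negative, and their masses do not depend on $\theta$. Let $\mathbb P_\theta$ be the law of the holding process with the parameters of Step 1.

Fix $l$ and all coordinates of $\theta$ except $\theta_l$. Suppose that $n$ is large and
$$h\sim c_1\delta_n,\qquad|W_{l+1}|\le\min\{h^{2\alpha+D},n^{-2}\}.\tag{A.15}$$
The classes depend on $\theta_l$ as follows.

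- The classes $1,\dots,l-1$, and the laws of all coins, do not depend on it.
- Changing $\theta_l$ changes $f_0$ by at most $Kh^B$. So the law of the $n$ marks of class $0$ changes by at most $Knh^B=o(1)$ in total variation.
- A class above $l$ is active at some time in $[1,n]$ with probability at most $Kn|W_{l+1}|=o(1)$.
- Class $l$ has the form of Step 2, with $W=W_l$. The functions $\phi_v$ are translates of $\kappa\sum_{k_l\le k<k_{l+1}}\psi_k-\lambda1_{W_{l+1}}$, so $J\le Kh^{2\alpha+D}$. Also $m_l\ge\lambda|W_l|/2$.

Thus (A.13) applies to $V_l^+$ and to $V_l^-$. The two laws of $(Z_1,\dots,Z_n)$ obtained by averaging over these sets differ by at most $1/5+o(1)\le1/3$ in total variation.

For $\theta_l\in V_l^\pm$ we have
$$\pm\,\mathbf e\cdot(y^*-y_{k_l-1})\ge H/8-H/28>H/12.$$
An estimator with $\triangle_n<H/12$ therefore identifies the sign. Every test of the sign has average error at least $(1-1/3)/2$. Integrating over the other coordinates gives
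$$\int\mathbb P_\theta(\triangle_n\ge H/12)\,d\theta\ge1/3,\qquad H\asymp r_n.\tag{A.16}$$

**Step 5 (conclusion for $\alpha\le\beta$).** For Theorem 4.3, take $h=c_1\delta_n$ and one selected level. The radius $H$ can be reached from $h_0=1$ by dividing first by a number in $[8,64)$ and then repeatedly by $8$. After $h$ we again divide by $8$. Then (A.14) and (A.15) hold, and (A.16) proves the assertion.

For Theorem 4.4, take $h_k=(h_{k-1}/8)^{\beta/\alpha}$ for all $k$, and choose $k_1$ large. Given $k_l$, let $n_l$ be the largest $n$ with $c_1\delta_n\ge h_{k_l}$. Choose $k_{l+1}$ so large that (A.15) holds for $n=n_l$ and the masses decrease as Step 1 requires. Then (A.16) holds for every $n_l$. By Fatou's lemma, some $\theta$ satisfies
$$\limsup_{l\to\infty}\mathbb P_\theta(\triangle_{n_l}\ge cr_{n_l})\ge1/3.$$

It remains to show that $\beta$ is the smallest exponent at $x_0$. If $|y-y_{k-1}|=h_{k-1}/2$, then $|y-y^*|\asymp h_{k-1}$. All terms of $F$ and $G$ below level $k$ agree at $y$ and $y^*$. Hence
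$$f(0,y^*)-f(0,y)\le Kh_k^\alpha\le K|y-y^*|^\beta.$$

**Step 6 (the case $\alpha>\beta$).** Now $\beta$ is even, and subscripts of $y$ denote coordinates. Put $h=c_1\delta_n$, $P(y)=\sum_iy_i^\beta$ and $\omega(x,y)=y_1\psi(|x|)\psi(|y|)$. With $\kappa P\le2^{-D-3}$, consider the densities
$$f^\pm(z)=A-\kappa P(y)\pm\kappa h^\alpha\omega(z/h).$$
They have the same normalizing constant and satisfy (M1).

On $|y|\le h/2$, the function $f^\pm(0,\cdot)$ is strictly concave. Its maximum is at $\pm r\mathbf e$, where
$$r=(h^{\alpha-1}/\beta)^{1/(\beta-1)}\asymp r_n,\qquad r=o(h).$$
In this region (M2) follows from $t^\beta-u^\beta-\beta u^{\beta-1}(t-u)\ge c|t-u|^\beta$.

For $|y|\ge h/2$, both $P(y)$ and $y\cdot\nabla P(y)$ are at least $c|y|^\beta$. The corresponding quantities for the perturbation are $O(h^\alpha)=o(h^\beta)$. So there is no further mode, and (M2) holds here too.

Let $W=\{|x|<h,|y|<h\}$. Use one class besides class $0$, with component $\lambda1_W\pm\kappa h^\alpha\omega(\cdot/h)$. Here $\lambda=\kappa h^\alpha$ in case 2 and $\lambda=2^{-D-1}$ in case 3. The remainder $f_0$ is non-negative and the same for both signs. By (A.13), the two laws of the sample differ by at most $1/5$ in total variation. An estimator with $\triangle_n<r$ identifies the sign, which completes the proof. ∎

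### Proof of Corollary 4.5

Absolute regularity implies strong mixing with coefficients that are no larger. Strong mixing with coefficients $C(k)$ implies Definition 2.1 for $p=1$, with coefficients $4C(k)$. This factor changes only the constants in the upper bounds.

For $p=1$, all classes in Step 1 of the preceding proof have $a_l=1$ and $d_l=4m_l$. By Proposition 2.2, the processes in the lower bounds are absolutely regular with coefficients at most $C(k)$. ∎
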